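# THE PRICE OF EPISODE-LEVEL CREDIT: SHARP EPISODE COUNTS FOR LEARNING WITH AND WITHOUT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy-gradient methods for sparse rewards often give all actions of an episode the same credit. Dynamic Episode Alignment (DEAL) instead aligns each episode with a successful reference and updates selected steps. Its analysis on a chain of $N$ subgoals counts the episodes needed to get the sign of one coordinate of one update right. It also assumes a waste-free reference, which is guaranteed to appear only after exponentially many episodes. We count the episodes needed to learn the task. Starting without any reference, DEAL reaches failure probability $\exp(-\Omega(N/\log^2N))$ in a **constant** number of episodes. On-policy rules with one credit per episode need $\Omega(N/(\log^2N\log\log N))$ episodes for that target, even with adaptive advantages, step sizes and batch sizes. For a fixed target success probability, their optimal cost is $\Theta(\sqrt N)$, and we determine the **exact leading constant**. Restricting credit to binary outcomes multiplies this constant by exactly $\pi/2$.

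## 1 INTRODUCTION

A success-or-failure reward does not say which steps of a long episode were useful. REINFORCE (Williams, 1992) and GRPO (Shao et al., 2024) multiply the score of the whole episode by one number, which we call its *credit*. DEAL (Anonymous, 2026) first aligns the episode with the policy's shortest success by dynamic time warping (Sakoe & Chiba, 1978). It then keeps the steps that appear productive in a success and those that appear wasted in a failure.

The main theoretical result for DEAL, Proposition 1 of Anonymous (2026), compares these updates on a chain of $N$ subgoals. At a fixed policy, REINFORCE with the mean reward as baseline needs $\Theta(N)$ episodes before its update at a given subgoal reliably has the right sign. DEAL needs $O(1)$.

This comparison leaves the cost of learning open for three reasons. First, the constant count assumes a waste-free reference, for which the available waiting-time bound is exponential in $N$ (their Lemma 4). Second, success can improve greatly while many coordinates move the wrong way. Third, the lower bound concerns one estimator, so shaped rewards or adaptive step sizes might close the gap. *Does alignment learn the task from a constant number of episodes, and can any choice of episode-level credit do the same?*

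Our contributions: **(i) A constant episode count for the whole DEAL run**, including the search for a reference. It removes the waste-free reference and the requirement that advance probabilities be at least one half. It also allows detours, noisy features and arbitrary tie-breaking. **(ii) A lower bound for adaptive episode-level credit**, which is nearly linear in $N$ at the reliability that DEAL attains. **(iii) The exact asymptotic cost of a fixed success target**, with and without the restriction to binary outcomes. This cost has order $\sqrt N$, so the earlier linear count cannot extend to learning at a fixed target.

## 2 RELATED WORK

**Alignment and step selection.** The chain and the algorithm are those of Anonymous (2026). Their Proposition 3 treats pausing references with exact features: optimal paths stay within same-level blocks, and a success has a positive expected update. We build on both observations, extending the first to detours and noise and turning the second into a guarantee for the learned policy.

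**Outcome and process feedback.** Jia et al. (2025) show that, under coverage conditions, outcome supervision is statistically no harder than process supervision up to polynomial factors in the horizon. Mousavi-Hosseini & Erdogdu (2026) and Ren & Xie (2026) prove exponential barriers when informative outcomes are rare. Paczolay et al. (2026) bound the cost of finding stationary points in a model that hides states and actions. In our lower bounds, half of the initial episodes succeed and the learner sees every transition. The obstacle is the form of the update.

**Search along random directions.** Our constants come from balancing a linear gain against a quadratic loss, as in the analysis of weighted recombination in evolution strategies (Arnold, 2005; Akimoto et al., 2020). There, the best normalized one-step gain tends to $1/2$ per sample. The factor $2/\pi$ is the classical efficiency of one-bit Gaussian quantization (Max, 1960). Jägersküpper (2007) proves lower bounds for direct search with isotropic sampling. Sudholt & Witt (2016) show that large updates cause the compact genetic algorithm damage that is slow to repair, and we use the same division into small and large updates. In our setting the learner can also reshape its sampling distribution and make episodes stop early. Most of our proof shows that this freedom does not change the constants.

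## 3 METHOD

### 3.1 SETUP AND OVERVIEW

The policy has one logit per subgoal and must complete the subgoals in order before a step limit. Each decision either advances or wastes time. We compare methods on the *critical chain*, the regime of the earlier linear count. In it, each wasted decision costs one step, every initial advance probability is $p$, and the limit is $\lceil N/p\rceil$.

An *episode-level rule* adds a weighted sum of the current batch's episode scores to the logits. The credits may depend on everything observed and may be as large as $N^{\log N}$. An *outcome-only rule* computes its credits from earlier batches and the outcomes of the current one. Write $\Phi$ for the standard normal distribution function.

**Proposition 1 (Informal).** *On the critical chain with large $N$, twelve episodes suffice for DEAL to find a reference and reach failure probability $\exp(-cN/\log^2N)$, with probability above 95%. Every episode-level rule needs $\Omega(N/(\log^2N\log\log N))$ episodes for this target. For a fixed failure probability $\varepsilon\in(0,\frac12)$, the optimal numbers of episodes are*

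$$(2+o(1))\,\Phi^{-1}(1-\varepsilon)\sqrt{\frac N{1-p}}\qquad\text{and}\qquad(\pi+o(1))\,\Phi^{-1}(1-\varepsilon)\sqrt{\frac N{1-p}}$$

*for episode-level and outcome-only rules, respectively.*

### 3.2 Learning from an imperfect reference

An ordinary success wastes no time at a constant fraction of the subgoals. At those subgoals, alignment removes all waste from a later success. An update of size $s$ therefore saves order $sN$ expected steps, while its noise costs order $s^2N$. Completion times fluctuate by only order $\sqrt N$, so one small update makes failure unlikely.

### 3.3 Learning from episode-level credit

The score of a whole episode has $N$ centered coordinates, whose sum has order $\sqrt N$. A credit $a$ saves order $|a|\sqrt N$ steps and costs order $a^2N$, leaving a bounded gain per episode. This calculation is valid only near the initial policy. To cover the whole run, we construct a potential that falls by at most $O(\log N\log\log N)$ per episode, up to a small additive term. A rule that moves far raises the potential by more than it can recover in $O(\sqrt N)$ episodes.

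## 4 CONCLUSION

On a chain of subgoals, DEAL's own imperfect successes are enough to learn from a constant number of episodes. Redesigning episode-level credit cannot match this. At a fixed target, the best redesign saves only a factor $\pi/2$ over tuned REINFORCE, and at DEAL's reliability the gap is nearly linear in $N$.

## References

Youhei Akimoto, Anne Auger, and Nikolaus Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 2020. arXiv:1608.04813.

Anonymous. Dynamic episode alignment: Sample-efficient reinforcement learning of vision-language-action models. Under review at ICLR 2027, 2026.

Dirk V. Arnold. Optimal weighted recombination. In *FOGA*, pp. 215–237, 2005.

Jens Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, University of Dortmund, 2007.

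Zeyu Jia, Alexander Rakhlin, and Tengyang Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. In *ICML*, 2025.

John Langford and John Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

Joel Max. Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 1960.

Alireza Mousavi-Hosseini and Murat A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

Gabor Paczolay, Matteo Papini, Alberto Maria Metelli, Istvan Harmati, and Marcello Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Xuanfei Ren and Tengyang Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

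H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1978.

Zhihong Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Dirk Sudholt and Carsten Witt. Update strength in EDAs and ACO: How to avoid genetic drift. In *GECCO*, 2016.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Ronald J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A LIMITATIONS

The results are asymptotic in $N$ and concern tabular policies. The lower bounds allow one gradient step per batch, as does the earlier analysis. They do not cover replay, momentum, preconditioning or step-level critics, and they are not information-theoretic. With detours, our feature assumption is stronger than (A2) of Anonymous (2026). With an imperfect reference, individual logits can decrease, so our guarantee for DEAL holds with high probability rather than on every sample path.

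## B HOW MANY EPISODES LEARNING NEEDS: A TABULAR ANALYSIS

We take up four questions in turn. Which labels remain correct under an imperfect reference (Theorem 1)? How much does DEAL gain from them (Theorem 2)? How much can an arbitrary episode-level rule gain (Theorem 3)? What is its exact cost at a fixed target (Theorem 4)? Proposition 1 combines Corollary 1 with Theorems 3 and 4.

### B.1 SETTING

**Definition 1** (Chain and policy). At subgoal $k\in\{1,\dots,N\}$, the policy advances in one step with probability $p_k=1/(1+e^{-\vartheta_k})$. Otherwise it wastes $d_k\ge1$ steps, namely the decision and $d_k-1$ forced steps, and decides again. All these steps have *level* $k$.

Without a step limit, the numbers $L_k$ of waste decisions are independent geometric variables on $\{0,1,\dots\}$ with means $e^{-\vartheta_k}$. Put $M_k=L_k+1$. An episode is this run cut off after $T_{\max}$ steps. It succeeds ($y=1$) if $\sum_kd_kL_k\le B:=T_{\max}-N$, and otherwise $y=0$. Let $q$ be the success probability and $W=\sum_kd_ke^{-\vartheta_k}$ the mean waste. The initial values are $\vartheta^0,q_0,W_0$, and $x=\vartheta-\vartheta^0$ is the displacement.

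The *critical chain* has $d_k=1$, all initial $p_k$ equal to a fixed $p\in(0,1)$, and $T_{\max}=\lceil N/p\rceil$. With $r=(1-p)/p$, it has $rN\le B<rN+1$ and $q_0\to\frac12$.

**Definition 2** (Episode-level rules). An advance at $k$ has score $1-p_k$ in coordinate $k$, a waste decision has score $-p_k$, and forced steps have score zero. The episode score $g\in\mathbb R^N$ is the sum over its steps.

An *episode-level rule* repeatedly chooses a batch size from the past, samples that many independent episodes from the current policy, and adds $\sum_ia_ig_i$ to $\vartheta$. The credits satisfy $|a_i|\le N^{\log N}$ and are otherwise arbitrary functions of all episodes so far. The rule is *outcome-only* if its credits depend on the current batch only through the outcomes. Randomized rules are covered by conditioning on their random seed.

Two outcome-only examples with step size $\alpha$ are **(R)** $a_i=\alpha(y_i-b)$, with fixed $b\in(0,1)$, and **(G)** $a_i=\alpha(y_i-\bar y)/\mathrm{sd}(y)$. In (G), $\mathrm{sd}$ is the sample standard deviation, and all credits are zero if the outcomes agree.

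**Definition 3** (DEAL). The reference is the shortest success in earlier batches. Matching its step $i$ to step $t$ of a $T$-step episode costs their feature distance $C_{i,t}\ge0$. A path starts at $(1,1)$ and moves by $(1,0)$, $(0,1)$ or $(1,1)$. The alignment is any path of least total cost among those ending at $(T_{\rm ref},T)$ for a success, or anywhere in column $T$ for a failure.

Step $t<T$ is labeled wasted if steps $t$ and $t+1$ share a reference step, and productive otherwise. The last step of a success is productive. The last step of a failure is wasted if it shares a reference step with its predecessor.

DEAL keeps the productive steps of successes and the wasted steps of failures. While no reference exists, it keeps every step. It adds $\sum_ia_iv_i$ to $\vartheta$, where $v_i$ sums the kept scores, $a_i\ge0$ for successes and $a_i\le0$ for failures.

**Assumption 1** (Separation). For some $\Delta>0$, $C_{i,t}\le\Delta/3$ when the two steps have the same level, and $C_{i,t}\ge\Delta$ otherwise.

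When all $d_k=1$ and the subgoals have distinct fixed features, as in the earlier episode counts, this holds automatically.

**Conventions.** We write $\ell=\log N$ and take $N$ large. Constants $c,C>0$ may change between occurrences and depend only on parameters held fixed as $N\to\infty$. "With high probability" means with probability $1-o(1)$, uniformly over rules. Unmarked norms are Euclidean.

Besides the classical moment and concentration inequalities, we use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $t$ with probability at most $1/t$. We also use that the unit sphere of $\mathbb R^m$ has a $\frac14$-net of at most $9^m$ points. Maximizing the absolute value of a bilinear or quadratic form over such nets loses at most a factor 2 (Vershynin, 2018, Chapter 4).

**Lemma 1** (Scores). *Let $\bar g_k=1-p_kM_k$. Under any policy:*

- *(a) $\Pr(p_kM_k>t+1)\le e^{-t}$ for $t\ge0$, and $|g_k|,|\bar g_k|,|v_k|\le\max(1,p_kM_k)$.*
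- *(b) Given $L_1,\dots,L_{k-1}$, both $g_k$ and $\bar g_k$ are centered, and $\mathbb Eg_k^2\le\mathbb E\bar g_k^2=1-p_k$.*
- *(c) The event $\mathcal E$ that $p_kM_k\le5\ell$ for all $k$ in each of the first $N$ episodes has probability at least $1-N^{-2}$.*

*Proof.* (a) The event implies $M_k>\lceil t/p_k\rceil$, which has probability at most $(1-p_k)^{t/p_k}\le e^{-t}$. Any subset of the scores at $k$ sums to a number in $[-p_kL_k,1]$. (b) Given the earlier levels, the number of decisions made at $k$ is a stopping time bounded by $M_k$. Each decision's score is centered with variance $p_k(1-p_k)$, so Wald's identities apply. (c) Take $t=4\ell$ in (a) and a union bound. □

### B.2 Alignment to an imperfect reference

Call level $k$ *clean* in a run if $L_k=0$.

**Theorem 1** (Labels under any reference). *Under Assumption 1, for every successful reference and every tie-breaking rule:*

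- *(a) A success keeps all its advances. It keeps no waste decision at a level that is clean in the reference.*
- *(b) For a failure there is a step $t_0$ before which no advance is kept. If $J$ is the interval of levels of steps $t_0,\dots,T$, then the reference spends at least $2(T-t_0)$ steps in $J$.*

*Proof.* Call a cell *matching* if its two steps have the same level. The matching cells of each level form a rectangle, and a diagonal move joins each rectangle's last cell to the next rectangle's first cell.

Suppose the alignment passes through matching cells $(i,t)$ and $(i',t')$ with one or more cells between them, all nonmatching. The two cells then have different levels. With $m=\max(i'-i,t'-t)$, the cells between them cost at least $\Delta\max(m-1,1)$. A route through the rectangles uses a diagonal move, so it has at most $2m-2$ intermediate cells. These cost at most $2\Delta(m-1)/3$, contradicting optimality. Hence the matching cells form an initial segment of the alignment.

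(a) A success ends at a matching cell, so all its cells match. An advance and the following step have different levels and cannot share a reference step. The final advance is kept by definition. At a clean level the reference has one step, which every waste decision of that level shares with its successor.

(b) Let $(i_0,t_0)$ be the last matching cell. As in (a), advances before $t_0$ are labeled productive, so the failure drops them. The rest of the path costs at least $\Delta(T-t_0)$. If the reference has $R$ steps in $J$, a continuation through matching cells reaches column $T$ at cost at most $\Delta(T-t_0+R)/3$. Optimality gives $R\ge2(T-t_0)$. □

### B.3 DEAL learns from a constant number of episodes

At any point in a run, let $s$ be the sum of $|a_i|$ over all episodes so far. Let $s_+$ be the sum of $a_i$ over the successes that were aligned to a reference.

**Theorem 2** (Progress with a self-generated reference). *Fix $p_{\min},q_{\min}>0$ and $d$. Suppose Assumption 1 holds, $d_k\le d$, $q_0\ge q_{\min}$, and initially $p_k\in[p_{\min},1-p_{\min}]$. With high probability, the following hold after every DEAL update within the first $N$ episodes at which $s\le1/\ell$:*

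- *(a) $W\le W_0-cs_+N+C(s^2N+s\ell\sqrt N)$.*
- *(b) If $s_+\ge C(s^2+N^{-1/2})$, then $1-q\le\exp(-cs_+^2N)$.*
- *(c) If $s\le N^{-0.3}$, then $q\ge q_0-o(1)$.*

*Proof.* On $\mathcal E$ we have $\|x\|_\infty\le5\ell s\le5$, so the $p_k$ stay bounded away from 0 and 1. Put $w_k=d_ke^{-\vartheta^0_k}\in[c,C]$. Given the past, an untruncated run from such a policy has the following properties with probability $1-o(1/N)$:

1. $\sum_k\min(p_kM_k,5\ell)^2\le CN$.
2. On every interval $J$ of levels, $|\sum_Jw_k\bar g_k|\le\ell\sqrt N$ and $|\sum_Jd_k(L_k-\mathbb EL_k)|\le\ell\sqrt N$.
3. At least $cN$ levels are clean. If the current reference has at least $cN$ clean levels, then $L_k\ge1$ on at least $c'N$ of them.

Items 1 and 3 follow from Hoeffding's inequality. Item 2 follows from Bernstein's inequality, which gives failure probability $O(e^{-c\ell^2})$ per interval. By a union bound, we may assume $\mathcal E$ and all three items for every episode considered. Item 1 gives $\|v_i\|\le C\sqrt N$, hence $\|x\|\le Cs\sqrt N$. Since $\|x\|_\infty\le5$,

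$$W-W_0=\sum_kw_k(e^{-x_k}-1)\le-\sum_ia_i\langle w,v_i\rangle+Cs^2N.\tag{1}$$

(a) We bound $\langle w,v\rangle$ for each of the three kinds of episode.

An *unaligned episode* has $v_k=\bar g_k$ before its last level and $v_k=0$ after it. Item 2 and $\mathcal E$ give $|\langle w,v\rangle|\le C\ell\sqrt N$.

An *aligned success* has $v_k\ge\bar g_k$ at every level, by Theorem 1(a). At the reference's clean levels it has $v_k=\bar g_k+p_kL_k$. Items 2 and 3 give $\langle w,v\rangle\ge cN$.

For an *aligned failure*, take $t_0$ and $J$ from Theorem 1(b), and let $\mu=\sum_J(1+w_k)$. Every policy so far has $\|x\|_1\le CsN$. By item 2, the time any run so far spends in any interval is within $E=C(sN+\ell\sqrt N)$ of its initial mean. After $t_0$, the failure completes all interior levels of $J$. Theorem 1(b) therefore gives

$$2(\mu-E-C)\le2(T-t_0)\le\mu+E.$$

Thus $|J|\le\mu\le CE$. At most $|J|$ advances are kept and all other kept scores are nonpositive, so $\langle w,v\rangle\le CE$. Since failures have $a_i\le0$, substituting the three bounds in Eq. 1 proves (a).

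(b) Chebyshev's inequality and $q_0\ge q_{\min}$ give $B\ge W_0-C\sqrt N$. By (a), $s\ell\le1$ and the hypothesis, $B-W\ge cs_+N$. Bernstein's inequality for $\sum_kd_kL_k$ gives the claim.

(c) Here (a) gives $W\le W_0+o(\sqrt N)$, and $\|x\|_\infty=o(1)$. The waste has variance $1+o(1)$ times its initial variance, which has order $N$. Apply the Berry–Esseen theorem to both policies. □

**Corollary 1** (Constant episode counts). *Fix $n\ge2$. Under the hypotheses of Theorem 2, starting without a reference:*

- *(a) Run (R) with one episode per batch and constant step size $N^{-1/3}$. After $n$ episodes, $1-q\le\exp(-cN^{1/3})$ with probability at least $\Pr(\mathrm{Bin}(n,q_0)\ge2)-o(1)$.*
- *(b) Run (R) or (G) for two batches of size $n$, with step sizes $0$ and $1/(n\ell)$. Then $1-q\le\exp(-cN/\ell^2)$ with probability at least $1-2(1-q_0)^n-q_0^n-o(1)$.*

*On the critical chain with large $N$, these probabilities exceed 95% with eight episodes in (a) and twelve in (b).*

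*Proof.* (a) Throughout, $s\le nN^{-1/3}\le N^{-0.3}$. By Theorem 2(c), outside an event of probability $o(1)$, every episode has conditional success probability at least $q_0-o(1)$. The second success is aligned and gives $s_+\ge(1-b)N^{-1/3}$. Apply Theorem 2(b).

(b) With probability at least $1-2(1-q_0)^n-q_0^n$, the first batch contains a success and the second contains both outcomes. Under either rule, the advantages $a_i/\alpha$ have absolute values summing to at most $n$, and the positive ones sum to at least a constant. Hence $c/\ell\le s_+\le s\le1/\ell$, and Theorem 2(b) applies.

At $q_0=\frac12$, the two bounds are $1-9/256$ for $n=8$ and $1-3/64$ for $n=6$. □

### B.4 What one credit per episode can achieve

From now on we work on the critical chain. The mean waste is a poor measure of progress for arbitrary rules, because repairing one very negative logit lowers it enormously. We use a capped substitute.

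**Definition 4** (Potential). For a constant $K\ge10$ chosen in Lemma 3, let

$$\varphi(u)=\begin{cases}0,&u\ge2,\\(1-u/2)^2,&|u|\le2,\\-2u+(u+2)^2/(2\ell),&u\le-2,\end{cases}\qquad\psi(u)=\varphi(\max(u,-K\ell)),\qquad\Psi=\sum_k\psi(x_k).$$

The function $\varphi$ is convex and continuously differentiable. The function $\psi$ is nonincreasing and $(K+2)$-Lipschitz, with $0\le\psi(u)\le\min(e^{-u},K^2\ell)$. Initially $\Psi=N$. Since $\psi(u)-u^2/4$ is concave, the right derivative $\psi'$ satisfies

$$\psi(u+t)\le\psi(u)+\psi'(u)t+t^2/4\qquad\text{for all }u,t.\tag{2}$$

**Lemma 2** (Success requires a small potential). *(a) If $q>\frac14$, then $\Psi\le N+C\sqrt{N\ell}$. (b) If $\Psi\ge N-h$ with $0\le h\le N/2$, then $1-q\ge\exp(-C(h^2/N+\ell))$.*

*Proof.* For $\eta\in[0,2]$, let $P_\eta$ be the law of independent geometric variables with means $(1+\eta)r\psi(x_k)$, and let $V$ be their sum. Since $\psi(u)\le e^{-u}$, stochastic domination gives $1-q\ge P_0(V>B)$. The variance of $V$ is at most $C\ell$ times its mean. By Chebyshev's inequality, there is $C_1$ such that

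$$(1+\eta)\Psi\ge N+C_1\sqrt{N\ell}\quad\Longrightarrow\quad P_\eta(V>B)\ge\tfrac34.$$

Taking $\eta=0$ proves (a).

For (b), the premise holds with $\eta=2(h+C_1\sqrt{N\ell})/N$. The relative entropy of a geometric law of mean $m'$ with respect to one of mean $m$ is $m'\log\frac{m'}m-(1+m')\log\frac{1+m'}{1+m}$. It and its derivative in $m'$ vanish at $m'=m$, and its second derivative is at most $1/m^2$ for $m'\ge m$. Thus $\mathrm{KL}(P_\eta\|P_0)\le N\eta^2/2$. Data processing gives $\frac34\log(1/P_0(V>B))\le N\eta^2/2+\log2$. □

The next lemma charges a coordinate for random movement of size $\beta$. It tolerates a small favorable shift $\sigma(\beta)$, which will absorb a perturbation of the credits. Put

$$D(u,\beta)=\min(\beta^2/\ell,\ell)+\mathbf 1\{|u|\le1\}\min(\beta^2,1),\qquad\sigma(\beta)=4\min(\beta,\beta^2)/\ell^2.$$

**Lemma 3** (Fixed credits raise the potential). *There are constants $K,c_1,c_2$ with the following property. Let $u=x_k\in[-5\ell,2]$. Let $Y$ be a linear combination of independent copies of $\bar g_k$, with fixed coefficients of Euclidean norm $\beta$. Then $X=\psi(u+Y+\sigma(\beta))-\psi(u)$ satisfies*

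$$\mathbb E\exp\big(-\lambda[X-c_1D(u,\beta)]\big)\le1,\qquad\lambda=c_2/\ell.$$

*Proof.* Assume $\beta>0$. Since $u\le2$, Lemma 1 gives $\mathbb EY=0$, $c\beta^2\le\mathbb EY^2\le\beta^2$ and $\mathbb EY^4\le C_0\beta^4$. Hölder's inequality gives $\mathbb E\max(-Y,0)=\frac12\mathbb E|Y|\ge c\beta$. By the Paley–Zygmund inequality, $\Pr(Y\le-c_0\beta)\ge c_0$ for some $c_0\in(0,1)$. Neither $c_0$ nor $C_0$ depends on $K$. We first show that $\mathbb EX\ge2c_1D(u,\beta)$.

*Suppose $\beta\le\sqrt K\ell$.* Let $R(t)=\varphi(u+t)-\varphi(u)-\varphi'(u)t\ge0$. By convexity,

$$\mathbb E\varphi(u+Y)-\varphi(u)=\mathbb ER(Y)\ge c_0R(-c_0\beta).$$

For $t\ge0$, the curvature of $\varphi$ gives $R(-t)\ge t^2/(2\ell)$. If $|u|\le1$, it also gives $R(-t)\ge\min(t^2,1)/4$.

The cap matters only when $u+Y<-K\ell$. In that case $|Y|\ge K\ell/2$ and $\varphi(u+Y)\le4Y^2/\ell\le16Y^4/(K^2\ell^3)$. The cap therefore lowers the mean by at most $16C_0\beta^2/(K\ell)$. The shift lowers it by at most $4(K+2)\beta^2/\ell^2$. For large $K$ and then large $N$, these losses total at most half of $c_0R(-c_0\beta)$. This proves the claim in the first case.

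*Suppose $\beta>\sqrt K\ell$.* With probability at least $c_0$, we have $u+Y+\sigma(\beta)\le-c_0\sqrt K\ell/4$, where $\psi$ is at least $c_0\sqrt K\ell/2$. Also $\psi(u)\le23\ell$. For large $K$,

$$\mathbb EX\ge(c_0^2\sqrt K/2-23)\ell\ge2\ell\ge D(u,\beta).$$

Finally, $|X|\le K^2\ell$ and $\mathbb EX^2\le C\min(\beta^2,\ell^2)\le C\ell D$. We use $e^{-t}\le1-t+t^2$ for $|t|\le1$. For small $c_2$, it gives $\mathbb Ee^{-\lambda X}\le1-2c_1\lambda D+C\lambda^2\ell D\le e^{-c_1\lambda D}$. □

In batch $j$, call $k$ *active* if $x_k\in[-5\ell,2]$ before the update. Let $\beta_{jk}$ be the Euclidean norm of the credits of those episodes in the batch that make a decision at $k$. Define $\mathcal D_j=\sum_{k\text{ active}}D(x_k,\beta_{jk})$, again with $x$ taken before the update.

**Theorem 3** (Cost of episode-level credit). *For every episode-level rule, with high probability:*

- *(a) After any number of batches containing $Q\le N$ episodes in total,*
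$$\Psi\ge N+c\sum_j\mathcal D_j-CQ\ell\log\ell-C\ell^2.$$
- *(b) For $e^{-N}\le\varepsilon\le N^{-C}$, reaching $q\ge1-\varepsilon$ takes at least $c\sqrt{N\log(1/\varepsilon)}/(\ell\log\ell)$ episodes.*

The credits are chosen after the batch is seen, so Lemma 3 does not apply to them directly. We average over all credit vectors, following the method of mixtures (Robbins, 1970). We then compare the actual credits with random perturbations of them, as in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002).

*Proof.* **Step 1: a supermartingale.** Consider a batch of $n$ episodes. Let $I_{ik}$ indicate that episode $i$ makes a decision at $k$, and put $h_{ik}=I_{ik}\bar g_{ik}$. For $z\in\mathbb R^n$, define

$$Y_k(z)=\sum_iz_ih_{ik},\qquad\beta_k(z)^2=\sum_iz_i^2I_{ik},$$

$$X_k(z)=\psi\big(x_k+Y_k(z)+\sigma(\beta_k(z))\big)-\psi(x_k),\qquad F(z)=\sum_{k\text{ active}}\big[X_k(z)-c_1D(x_k,\beta_k(z))\big].$$

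The indicators $I_{ik}$ are determined by the levels below $k$. Applying Lemma 3 level by level gives $\mathbb E[e^{-\lambda F(z)}\mid\text{past}]\le1$ for each fixed $z$.

Let $\mu$ be the probability measure with density proportional to $1/|t|$ on $N^{-4}\le|t|\le2e^{\ell^2}$. For batch $j$, put $\Lambda_j=\int e^{-\lambda F}\,d\mu^{\otimes n}$. The running product of the $\Lambda_j$ is a nonnegative supermartingale. By Ville's inequality, it stays below $N$ with probability at least $1-1/N$.

Assume this event and $\mathcal E$. Assume also that none of the first $N$ episodes advances at a level with $x_k<-5\ell$. This last event fails with probability at most $NT_{\max}\cdot CN^{-5}=o(1)$.

**Step 2: comparison with the actual update.** Obtain $a^\circ$ from the actual credits $a$ by replacing each entry of magnitude below $N^{-3}$ with $N^{-3}$. Write

$$\beta_k=\beta_k(a^\circ)\ge\beta_{jk},\qquad X_k^\circ=\psi(x_k+Y_k(a^\circ))-\psi(x_k).$$

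At most $n$ levels are the last level of some episode in the batch. At each of them, both $X_k^\circ$ and the actual change in $\psi$ are $O(\ell)$. At every other level, $g_{ik}=h_{ik}$ for all $i$. Among these other levels, those with $x_k<-5\ell$ are not visited, and those with $x_k>2$ cannot lower $\Psi$. Replacing $a$ by $a^\circ$ changes the sum over levels by $O(n\ell N^{-2})$. Hence the change $\delta_j$ in $\Psi$ satisfies

$$\delta_j\ge\sum_{k\text{ active}}X_k^\circ-Cn\ell.\tag{3}$$

**Step 3: perturbing the credits.** Hold the batch fixed. Draw $z_i=a_i^\circ(1+\ell^{-4}U_i)$ with independent $U_i$ uniform on $[-1,1]$, and put $e_k=Y_k(z)-Y_k(a^\circ)$. Since $|h_{ik}|\le5\ell$, Hoeffding's inequality gives $\Pr(|e_k|>\beta_k/\ell^2)\le2e^{-\ell^2/50}$. The vector $(e_k)$ is symmetrically distributed. So, with probability at least $\frac14$,

$$|e_k|\le\beta_k/\ell^2\ \text{ for all }k,\qquad\sum_{k\text{ active},\ \beta_k<1}\psi'(x_k+Y_k(a^\circ))\,e_k\le0.\tag{4}$$

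Take $z$ satisfying Eq. 4. Since $\beta_k(z)\ge\beta_k/2$, we have $D(x_k,\beta_k(z))\ge D(x_k,\beta_k)/4$.

If $\beta_k\ge1$, then $\sigma(\beta_k(z))\ge\beta_k/\ell^2\ge|e_k|$, and monotonicity of $\psi$ gives $X_k(z)\le X_k^\circ$. If $\beta_k<1$, dropping the shift and using Eq. 2 gives

$$X_k(z)\le X_k^\circ+\psi'(x_k+Y_k(a^\circ))e_k+\frac{\beta_k^2}{4\ell^4}.$$

The last term is at most $c_1D(x_k,\beta_k)/8$. Summing over active levels and using Eqs. 3 and 4,

$$F(z)\le\delta_j+Cn\ell-c_1\mathcal D_j/8.$$

**Step 4: summing over batches.** The density of $\mu$ is at least $1/(4\ell^2|t|)$ on its support, and that of $z_i$ is $\ell^4/(2|a_i^\circ|)$. So the law of $z$ has density at most $(4\ell^6)^n$ with respect to $\mu^{\otimes n}$. The vectors from Step 3 that satisfy Eq. 4 therefore have $\mu^{\otimes n}$-measure at least $\frac14(4\ell^6)^{-n}$. Restricting the integral $\Lambda_j$ to them gives

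$$\delta_j\ge c_1\mathcal D_j/8-Cn\ell\log\ell-\lambda^{-1}\log\Lambda_j.$$

Summing over batches and using $\sum_j\log\Lambda_j\le\ell$ proves (a).

For (b), suppose $Q$ is below the stated bound with $c$ small. Then $h=CQ\ell\log\ell+C\ell^2$ is at most $N/2$, and (a) gives $\Psi\ge N-h$. Lemma 2(b) yields $\log\frac1{1-q}\le\frac12\log\frac1\varepsilon+C'\ell$. This is less than $\log\frac1\varepsilon$ when $\varepsilon\le N^{-3C'}$. □

### B.5 The exact cost of a fixed target

**Theorem 4** (Optimal success after $\kappa\sqrt N$ episodes). *Fix $\kappa>0$ and let $Q=\lfloor\kappa\sqrt N\rfloor$. On the critical chain, with high probability:*

- *(a) Every policy that a given episode-level rule produces from at most $Q$ episodes has $q\le\Phi(\kappa\sqrt{1-p}/2)+o(1)$.*
- *(b) If the rule is outcome-only, every such policy has $q\le\Phi(\kappa\sqrt{1-p}/\pi)+o(1)$.*
- *(c) One batch of $Q$ episodes attains each bound. For (a), use $a_i=S_i/(N(1-p))$, where $S_i$ is the number of subgoals completed minus $p$ times the episode's length. For (b), use (R) with $b=\frac12$ and $\alpha=\sqrt{8/(\pi N(1-p))}$.*

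*Proof.* We may assume that exactly $Q$ episodes are collected, by padding the run or shortening a batch that overruns, with zero credits in either case. Put

$$Z_i=\frac{\sum_kg_{ik}}{\sqrt{N(1-p)}},\qquad u_i=\sqrt{N(1-p)}\,a_i.$$

**Step 1: episode scores are nearly orthogonal.** We show that with high probability, for all $z\in\mathbb R^Q$ and $S\subseteq\{1,\dots,N\}$,

$$\sum_{k\in S}\Big(\sum_iz_ig_{ik}\Big)^2\le C\ell^2(Q+|S|)\|z\|^2,\tag{5}$$

$$\Big|\sum_{i\ne j}z_iz_j\langle g_i,g_j\rangle\Big|\le N^{0.8}\|z\|^2,\qquad\max_k\sum_ig_{ik}^2\le2Q.\tag{6}$$

Ordered by episode and then by level, the $g_{ik}$ are martingale differences. Conditionally on their predecessors, they satisfy $\mathbb E[e^{tg_{ik}}\mathbf 1\{|g_{ik}|\le5\ell\}]\le e^{10\ell t^2}$ for all real $t$. This follows from Lemma 1 when $|t|\le\frac12$, and from the truncation otherwise. For predictable coefficients $\gamma_{ik}$, the exponential supermartingale then gives

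$$\Pr\Big(\mathcal E,\ \sum\gamma_{ik}^2\le V,\ \Big|\sum\gamma_{ik}g_{ik}\Big|\ge t\Big)\le2e^{-t^2/(40\ell V)}.$$

For Eq. 5, take $\gamma_{ik}=z_iz'_k$, with $z$ and $z'$ in nets of the unit spheres of $\mathbb R^Q$ and $\mathbb R^S$. There are at most $9^Q(9N)^m$ choices with $|S|=m$. A union bound with $V=1$ and $t^2=C\ell^2(Q+m)$ proves the claim.

For the first part of Eq. 6, take a unit vector $z$ in a net and $\gamma_{ik}=z_i\sum_{j<i}z_jg_{jk}$. Equation 5 allows $V=C\ell^2N$. A union bound with $t^2=C\ell^3NQ=o(N^{1.6})$ proves the claim. The second part follows on $\mathcal E$ from Azuma's inequality for $\min(g_{ik}^2,25\ell^2)$, whose conditional mean is at most 1.

**Step 2: policies near the initial one.** Call a policy *regular* if $\|x\|\le N^{0.3}$ and $\|x\|_\infty\le\ell^{2/3}$. Call an episode regular if it is sampled from such a policy. For $m=1,2,3$, a regular policy has

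$$\sum_k|e^{-mx_k}-1|\le me^{m\|x\|_\infty}\sqrt N\|x\|\le N^{0.8+o(1)},\qquad\sum_k|p_k-p|\le N^{0.8}.$$

Its waste therefore has variance $(1+o(1))N(1-p)/p^2$, and the third absolute central moments sum to $O(N)$. Since $B-W=r\sum_k(1-e^{-x_k})+O(1)$, the Berry–Esseen theorem gives

$$q=\Phi\Big(\sqrt{\tfrac{1-p}N}\;\Gamma\Big)+o(1),\qquad\Gamma=\sum_k(1-e^{-x_k}).\tag{7}$$

By Chebyshev's inequality, a regular episode has two properties with probability $1-O(N^{-0.8})$. It completes the first $\lfloor N-N^{0.9}\rfloor$ subgoals, and $\sum_k\bar g_k^2=N(1-p)+O(N^{0.9})$. With high probability all regular episodes have both. On $\mathcal E$ they then satisfy

$$\|g_i\|^2=(1+o(1))N(1-p).\tag{8}$$

Let $\hat Z_i$ be the conditional mean of $Z_i$ given the sampling policy and $y_i$. We claim that with high probability

$$\sum_{i\text{ regular}}Z_i^2\le(1+o(1))Q,\qquad\sum_{i\text{ regular}}\hat Z_i^2\le(2/\pi+o(1))Q.\tag{9}$$

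For a regular episode, the martingale differences $\bar g_k-g_k$ have bounded fourth moments and vanish at completed levels. Orthogonality and the Cauchy–Schwarz inequality give

$$\mathbb E\Big(\sum_k(\bar g_k-g_k)\Big)^2\le C(N\cdot N^{-0.4}+N^{0.9})=o(N).$$

By Berry–Esseen for $\sum_k\bar g_k$, the law of $Z_i$ thus tends to the standard normal, uniformly over regular policies. Burkholder's inequality gives $\mathbb EZ_i^4\le C$. So $Z_i$ can be coupled to a standard normal $G$ with $\mathbb E(Z_i-G)^2=o(1)$.

For an event $A$ of probability $1-\Phi(t)$, the quantity $|\mathbb EG\mathbf 1_A|$ is largest when $A$ is a half-line in $G$. Hence

$$\mathbb E\big[\mathbb E(G\mid\mathbf 1_A)^2\big]=\frac{(\mathbb EG\mathbf 1_A)^2}{\Phi(t)(1-\Phi(t))}\le\frac{e^{-t^2}/(2\pi)}{\Phi(t)(1-\Phi(t))}\le\frac2\pi.$$

The last step uses $(2\Phi(t)-1)^2\le1-e^{-t^2}$, which compares the Gaussian measures of a square and its circumscribed disc. Conditional expectation contracts $L^2$. Given a regular policy, we therefore have $\mathbb EZ_i^2=1+o(1)$ and $\mathbb E\hat Z_i^2\le2/\pi+o(1)$. Both squares have bounded variance, so Chebyshev's inequality for martingales proves Eq. 9.

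**Step 3: a successful rule stays regular.** Consider any update after which $q>\frac14$, since otherwise (a) and (b) are immediate. By Lemma 2(a) and Theorem 3(a), the batches up to this update satisfy

$$\sum_j\mathcal D_j\le C\sqrt N\,\ell\log\ell.\tag{10}$$

Let $a^{(j)}$ be the credit vector of batch $j$. Let $a$ list all credits so far, so that $x=\sum_ia_ig_i$. We show by induction over these batches that the policy is regular and

$$\|a\|^2\le\ell^{5/4}/\sqrt N.\tag{11}$$

Both statements hold initially. Suppose batches $1,\dots,m$ were sampled from regular policies. In each of them, at most $N^{0.6}$ levels have $|x_k|>1$, and every episode completes the first $\lfloor N-N^{0.9}\rfloor$ levels. Hence $\mathcal D_j\ge\frac N2\min(\|a^{(j)}\|^2,1)$. Equation 10 gives

$$\sum_{j\le m}\min(\|a^{(j)}\|^2,1)\le C\ell\log\ell/\sqrt N<1.$$

No term is truncated at 1, so Eq. 11 holds after batch $m$. Equation 5 now gives $\|x\|^2\le C\ell^{13/4}\sqrt N\le N^{0.6}$. Equation 6 gives $\|x\|_\infty\le\sqrt{2Q}\|a\|\le\sqrt{2\kappa}\,\ell^{5/8}\le\ell^{2/3}$. The new policy is regular, which completes the induction.

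**Step 4: the gain is at most quadratic.** Equations 6 and 8 give $\|x\|^2=(1+o(1))\|u\|^2$. By Eq. 5, the $m$-th largest $x_k^2$ is at most $C\ell^2(1+Q/m)\|a\|^2$. With Eq. 11,

$$\sum_k|x_k|^3\le C\ell^3(N+Q^{3/2})\|a\|^3=o(1)\|u\|^2.$$

For every real $t$, we have $1-e^{-t}\le t-t^2/2+t^3/6$. Since $\sum_kx_k=\sum_iu_iZ_i$,

$$\Gamma\le\sum_iu_iZ_i-\frac{1-o(1)}2\|u\|^2.\tag{12}$$

All episodes in this sum are regular. Maximizing over $u$ and using Eq. 9 gives $\Gamma\le(1+o(1))Q/2$. Equation 7 proves (a).

**Step 5: outcome-only credit.** In each batch, reveal the outcomes first and then the episodes one at a time. For an outcome-only rule, $u_i$ is predictable in this order. Given their outcomes, the episodes of a batch are independent. So $Z_i-\hat Z_i$ is a martingale difference, and its conditional variance $\nu_i$ satisfies $\mathbb E\nu_i^2\le\mathbb EZ_i^4\le C$. Thus $\max_i\nu_i\le N^{1/3}$ with probability $1-O(QN^{-2/3})$.

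Let $u_i'=u_i$ if $\nu_i\le N^{1/3}$ and $\sum_{j\le i}u_j^2\le\ell^{5/4}\sqrt N$, and let $u_i'=0$ otherwise. The martingale $\sum_iu_i'(Z_i-\hat Z_i)$ has variance at most $N^{5/6}\ell^{5/4}$. By Doob's inequality, it stays $o(\sqrt N)$ with high probability.

By Eq. 11, $u_i'=u_i$ up to the update considered in Step 3. We may therefore replace $Z_i$ by $\hat Z_i$ in Eq. 12 at a cost of $o(\sqrt N)$. Maximizing over $u$ and using Eq. 9 gives $\Gamma\le(1+o(1))Q/\pi$, which proves (b).

**Step 6: attaining the bounds.** At the initial policy $S_i=\sum_kg_{ik}$, so the two rules in (c) have $u_i=Z_i$ and $u_i=\sqrt{2/\pi}\,(2y_i-1)$. In both cases $\|a\|^2=O(N^{-1/2})$ with high probability. By Eqs. 5 and 6, the new policy is regular and $\|x\|_\infty=O(1)$. The Taylor remainder in Step 4 is then $O(\sum_k|x_k|^3)$ in absolute value, so

$$\Gamma=\sum_iu_iZ_i-\tfrac12(1+o(1))\|u\|^2.$$

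For the first rule, Chebyshev's inequality gives $\Gamma=(1+o(1))Q/2$ with high probability.

For the second, a success has $S_i\ge N-pT_{\max}>-1$, and a failure has $S_i\le N-1-pT_{\max}\le-1$. Hence $(2y_i-1)Z_i=|Z_i|+O(N^{-1/2})$, whose mean tends to $\sqrt{2/\pi}$. With high probability, $\Gamma=(2/\pi-1/\pi+o(1))Q$. Equation 7 completes the proof. □

### B.6 Scope and numerical comparison

Theorem 4 is consistent with the linear count of Anonymous (2026). After $O(\sqrt N)$ episodes, REINFORCE's update at any one subgoal still has an almost random sign. The small biases at the $N$ subgoals nevertheless add up to a saving of order $\sqrt N$ steps, which changes the success probability by a constant.

We ran no new experiments. Table A3 of Anonymous (2026) reports that tuned GRPO reaches 90% success after 21, 38, 67, 113 and 142 episodes for $N=10,20,50,100,200$. Divided by $\sqrt N$, these counts are 6.6, 8.5, 9.5, 11.3 and 10.0. DEAL with self-generated references needs 13 to 17 episodes throughout. Those runs start from a lower success probability than the critical chain, so they illustrate the two growth rates but do not test our constants.
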